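# Every Reversible Domain Has a Small Hierarchy of Macro-Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A macro table has polynomially many cells, but a cell may hold an exponentially long macro-operator. In this paper we ask when such knowledge can be written down in polynomial space, if macros are allowed to call other macros. We prove that it is enough for the operators to have inverses. In every such domain with $k$ operators and $2^n$ states, a hierarchy of macros of size polynomial in $n$ and $k$ solves every solvable problem in $3n$ macro applications. The domain need not be decomposable, and the hierarchy can be drawn at random without looking at it. As consequences, every reversible, serially decomposable domain has a macro table of polynomial description size, and a single macro of polynomial description size passes through the goal from every solvable state of every reversible domain specified by small circuits. In group-theoretic terms, we obtain a version of the Babai–Szemerédi reachability lemma in which the index of a subgroup replaces the order of the group. We also show that the result fails for general operators, and that concise solutions must sometimes be exponentially longer than optimal ones.

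## 1. Introduction

Much of the work on speedup learning represents what is learned as macro-operators, which are sequences of operators used as single steps. The best understood case is the macro table of Korf (1985). Tadepalli and Natarajan (1996) showed that, for serially decomposable domains, such a table can be learned from polynomially many solved problems. They attribute this to compression: exponentially many solutions are generated by a table with polynomially many cells. The length of the macros in the cells is a separate parameter of their analysis.

The Towers of Hanoi shows why that parameter matters. The puzzle is serially decomposable, but the macro that places the $i$-th smallest disk takes at least $2^{i-1}$ moves. Written out, the table is exponentially large. People nevertheless remember the solution easily, because they let macros call macros. Is this an accident of a very regular puzzle? Can a macro table always be written concisely in this way, and is decomposability the reason?

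We show that reversibility alone is enough. Start with the operators and form polynomially many short random sequences of them. Treat these as the operators of the next level, and repeat. After $O(n+\log k)$ levels, the macros turn each connected part of the state space into an expander, so that any two connected states are $3n$ macro applications apart. All that depends on the domain is which top-level macros to apply.

Concise recursive plans were previously known for structurally restricted planning problems (Giménez & Jonsson, 2008; Jonsson, 2009). For reversible domains, the reachability lemma of Babai and Szemerédi (1984) gives descriptions of size $O(\log^2|\Gamma|)$, where $\Gamma$ is the group generated by the operators. This suffices for Rubik's Cube, but in general $\Gamma$ may have $(2^n)!$ elements. We know of no earlier subexponential bound for arbitrary reversible domains.

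Our results concern the size of the control knowledge and the depth of the search. They do not make a long macro cheap to execute, and they do not give a fast way to find the right macros without a teacher.

Section 2 gives the definitions. Section 3 describes the random hierarchy and proves the main theorem. Section 4 applies it to individual solutions and to macro tables, and Section 5 proves two lower bounds. Sections 6 and 7 cover related work and open problems, and Section 8 concludes.

## 2. Preliminaries

Following Tadepalli and Natarajan (1996), a *domain* $D=\langle S,G,O\rangle$ consists of a set $S$ of at most $2^n$ states, a goal test $G$, and operators $O=\{o_1,\dots,o_k\}$, each a function from $S$ to $S$. A *meta-domain* is a set of domains over the same states. A *macro* is a sequence of operators, applied from left to right. It is a *solution* of a problem $s\in S$ if it takes $s$ to a goal state.

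**Definition 1** *A domain is* reversible *if each operator $o$ is paired with an operator $o^{-1}\in O$, possibly itself, that computes its inverse function.*

Rubik's Cube is reversible. So is the Towers of Hanoi, with one operator for each pair of pegs that makes the legal move between them if there is one. So is Eight Puzzle, with one operator for each of the four interior grid lines that moves the blank across the line if it borders it. As these examples show, an operator may leave some states unchanged.

The states of a reversible domain fall into *components* of mutually reachable states. The *diameter* $d$ is the largest distance between two states of one component. The inverse $w^{-1}$ of a macro $w$ is obtained by reversing it and inverting each operator. In a meta-domain of reversible domains, we take the operator names and their pairing to be the same throughout.

**Definition 2** *A* hierarchy *is a list of definitions. Each defines a macro as a sequence of symbols, and each symbol names an operator, an earlier macro, or (in a reversible domain) the inverse of an earlier macro. The* size *of a hierarchy is the number of symbols plus the number of definitions. The* description size *of a macro is the least size of a hierarchy whose last definition expands to it.*

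The *length* of a macro always means its number of operators after expansion. A hierarchy of size at most $z$ can be written as a padded string of length $z$ over $2z+k+2$ letters. Hence

$$\text{at most } (2z+k+2)^z \text{ macros have description size at most } z. \tag{1}$$

Logarithms are to base 2, and $\|\cdot\|$ is the operator norm. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The proof of the main theorem uses one outside result, the matrix Freedman inequality.

**Lemma 1** (Tropp, 2011, Corollary 1.3) *Let $X_1,\dots,X_r$ be a martingale difference sequence of square matrices of dimension at most $2^n$, and let $\mathbb E_{i-1}$ denote expectation given the past. Suppose that always $\|X_i\|\le\rho$, $\|\sum_i\mathbb E_{i-1}X_iX_i^T\|\le\sigma^2$ and $\|\sum_i\mathbb E_{i-1}X_i^TX_i\|\le\sigma^2$. Then for all $t\geq 0$,*

$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge t\Big]\le 2^{n+1}\exp\Big(-\frac{t^2/2}{\sigma^2+\rho t/3}\Big).$$

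We always take $t=2\sigma\sqrt\lambda+\frac43\rho\lambda$ for some $\lambda>0$. Then $t^2/4\ge\lambda\sigma^2$ and $t^2/4\ge\lambda\rho t/3$, so the probability is at most $2^{n+1}e^{-\lambda}$.

## 3. Random hierarchies of macro-operators

In this section we describe a procedure that builds a hierarchy without access to the domain, and then analyze it.

### 3.1 The construction

Given $n,k\geq 1$ and a confidence parameter $\delta\in(0,1)$, put

$$\lambda=\lceil C(n+\log(k/\delta))\rceil,\qquad R=108\lambda^2,\qquad \eta=\frac1{8\lambda},$$

$$K=8(k+\lambda),\qquad b=150K\lambda,\qquad q=\frac{64\,b\lambda}{\eta^2},\qquad p=2^{n+1}e^{-\lambda}.$$

The hierarchy has $\lambda$ levels with $q$ macros each, and every macro makes $R$ calls to the level below. The remaining parameters serve the analysis. Since $R$, $b$, $q$ and $1/\eta$ are fixed polynomials in $k$ and $\lambda$, we can choose the absolute constant $C$ so large that

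$$6Rbp\le\eta/2,\qquad \lambda(2q+2)p\le\delta,\qquad 4k\cdot4^n\le2^\lambda. \tag{2}$$

```
procedure Random-hierarchy
input n, k, δ;
begin
    A[0] := the k operators, together with k empty macros;
    for h := 1 through λ do
        for i := 1 through q do
            begin
                draw R members of A[h-1], uniformly and independently;
                invert each of them independently with probability 1/2;
                define the i-th member of A[h] as their concatenation;
            end;
    output A[0], ..., A[λ];
end Random-hierarchy
```

Figure 1: A procedure that builds a hierarchy without consulting the domain

The procedure is shown in Figure 1. Its output has size $O(\lambda qR)=O((k+\lambda)\lambda^7)$. By a *level-$h$ macro* we mean a member of $A[h]$ or the inverse of one. Its length is at most $R^h$.

### 3.2 A theory of random hierarchies

Fix a reversible domain. Let $H$ be the space of real functions on $S$ that sum to zero on every component. We may assume $H\ne\{0\}$, since otherwise no operator moves any state. A macro $w$ acts on $H$ by $(U_wf)(s)=f(w(s))$. The matrix $U_w$ is orthogonal, and we have $U_{ww'}=U_wU_{w'}$ and $U_{w^{-1}}=U_w^T$.

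**Definition 3** *A* step *is a random orthogonal matrix $U$ on $H$, with finitely many values, such that $U^T$ has the same distribution as $U$ and the eigenvalues of $P_U=\mathbb E\,U$ lie in $[-\frac12,1)$. For a step $U$, let*

$$Q_U=(I-P_U)^{-1},\qquad B_U=(I-U)\,Q_U^{1/2},$$

$$\tau(U)=\|Q_U\|,\qquad \kappa(U)=\|\mathbb E\,B_UB_U^T\|,\qquad \beta(U)=\max\|B_U\|^2 .$$

Here $P_U$ and $Q_U$ are fixed symmetric matrices, while $B_U$ is random. The number $\tau(U)$ is the *relaxation time* of the random walk with steps $U$, and our aim is to bring it down to a constant.

Each level of the hierarchy does two things. It replaces a step by a product of $R$ steps, which divides $\tau$ by about $R$. It then keeps only $q$ samples of this product. Sampling is dangerous in general. For example, if a step exchanges one fixed state with a random other state, then any small sample disconnects the domain. The numbers $\kappa$ and $\beta$ determine how many samples are needed. Losing even a constant factor in them at every level would make $q$ superpolynomial. The main point of the proof is that multiplying steps increases $\kappa$ only by an *additive* constant.

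Let $\Phi(X)=\mathbb E\,UXU^T$. The map $\Phi$ is linear, preserves $\preceq$, and fixes $I$. Omitting subscripts, and using $(I-U)^T(I-U)=2I-U-U^T$ and $PQ=QP=Q-I$, we obtain

$$\mathbb E\,B^TB=2I,\qquad \mathbb E\,BB^T=Q-PQ-QP+\Phi(Q)=2I+\Phi(Q)-Q. \tag{3}$$

In the next three lemmas, $U$ is a step and $W=U_1\cdots U_R$ is a product of $R$ independent copies of it.

**Lemma 2** *The product $W$ is a step with $P_W\succeq0$. Moreover,*

1. *$Q_W=Q_U/R+F$ for a matrix $F$ with $0\preceq F\preceq 2I$; and*
2. *$\kappa(W)\le\kappa(U)+2$.*

**Proof:** The matrix $W^T=U_R^T\cdots U_1^T$ is distributed like $W$. As $R$ is even, the eigenvalues of $P_W=P_U^R$ lie in $[0,1)$. So $W$ is a step.

An eigenvector of $P_U$ with eigenvalue $x$ is an eigenvector of $F=Q_W-Q_U/R$ with eigenvalue

$$\frac1{1-x^R}-\frac1{R(1-x)}=\frac1R\sum_{i=0}^{R-1}\frac{1-x^i}{1-x^R}.$$

If $0\le x<1$, each fraction in the sum lies in $[0,1]$. If $-\frac12\le x<0$, its numerator lies in $[0,\frac32]$ and its denominator is at least $\frac34$. This proves the first claim.

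For the second, note that $\mathbb E\,WXW^T=\Phi^R(X)$. We apply (3) to $W$, telescope, and then apply (3) to $U$:

$$\begin{aligned}
\mathbb E\,B_WB_W^T&=2I+\tfrac1R\big(\Phi^R(Q_U)-Q_U\big)+\Phi^R(F)-F\\
&=\frac1R\sum_{i=0}^{R-1}\Phi^i\big(2I+\Phi(Q_U)-Q_U\big)+\Phi^R(F)-F\\
&=\frac1R\sum_{i=0}^{R-1}\Phi^i\big(\mathbb E\,B_UB_U^T\big)+\Phi^R(F)-F\\
&\preceq \kappa(U)I+2I. \qquad\square
\end{aligned}$$

The worst value of $\|B_W\|^2$ may be much larger than $\beta(U)$. The next lemma shows that its typical value is controlled by $\kappa(U)$.

**Lemma 3** *Suppose that $\kappa(U)\le K$ and $\beta(U)\le2b$. Then $\|B_W\|^2\le3Rb$ always, and $\|B_W\|^2\le b$ with probability at least $1-p$.*

**Proof:** Write $\beta=\beta(U)$ and $T=(I-W)Q_U^{1/2}$. By Lemma 2 and $\|I-W\|\le2$,

$$\|B_W\|^2=\|(I-W)Q_W(I-W)^T\|\le\|T\|^2/R+8. \tag{4}$$

Let $W_0=I$, $W_i=U_1\cdots U_i$ and $B_i=(I-U_i)Q_U^{1/2}$. Then $T=\sum_{i=1}^RW_{i-1}B_i$. Hence $\|T\|\le R\sqrt\beta$, and (4) is at most $2Rb+8\le3Rb$.

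Each $B_i$ has mean $\bar B=(I-P_U)^{1/2}$, whose norm is at most $\sqrt{3/2}$. The matrices $X_i=W_{i-1}(B_i-\bar B)$ form a martingale difference sequence with $\|X_i\|\le2\sqrt\beta$. Centering only decreases second moments, and $W_{i-1}$ is orthogonal. Therefore

$$\mathbb E_{i-1}X_i^TX_i\preceq2I\preceq KI,\qquad \mathbb E_{i-1}X_iX_i^T\preceq W_{i-1}(\mathbb E\,B_UB_U^T)W_{i-1}^T\preceq KI.$$

By Lemma 1 with $\sigma^2=RK$, with probability at least $1-p$,

$$\|T\|\le2\sqrt{RK\lambda}+3\lambda\sqrt\beta+R\sqrt{3/2}.$$

In that case (4) gives

$$\|B_W\|^2\le12K\lambda+\frac{27\lambda^2\beta}{R}+\frac92R+8 .$$

The second term is $\beta/4\le b/2$. Since $K\ge8\lambda$, the third is at most $61K\lambda$ and the fourth at most $K\lambda$. The total is at most $74K\lambda+b/2\le b$. $\square$

**Lemma 4** *Suppose that $\kappa(U)\le K$ and $\beta(U)\le2b$. Draw $q$ independent samples $V_1,\dots,V_q$ of $W$. Given these, let $U'$ be uniform on the list $V_1,V_1^T,\dots,V_q,V_q^T$. With probability at least $1-(2q+2)p$ over the samples, $U'$ is a step and*

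$$\tau(U')\le\frac{\tau(U)/R+2}{1-\eta},\qquad \kappa(U')\le\frac{\kappa(U)+2+\eta K}{1-\eta},\qquad \beta(U')\le2b.$$

**Proof:** For a value $V$ of $W$, let $B(V)=(I-V)Q_W^{1/2}$. Call $V$ *tame* if $\|B(V)\|^2$ and $\|B(V^T)\|^2$ are both at most $b$. By Lemma 3, a sample is tame with probability at least $1-2p$. Define

$$Y_1(V)=\tfrac12B(V)^TB(V),\qquad Y_2(V)=\tfrac1{2K}\big(B(V)B(V)^T+B(V^T)B(V^T)^T\big).$$

By (3), $\mathbb E\,Y_1(W)=I$. By Lemma 2, $\|\mathbb E\,Y_2(W)\|\le(\kappa(U)+2)/K\le2$.

Let $Y$ be either of these two functions. Let $\tilde Y$ equal $Y$ on tame values and $0$ elsewhere. By Lemma 3 and (2),

$$\|\mathbb E\,Y-\mathbb E\,\tilde Y\|\le 3Rb\cdot2p\le\eta/2.$$

Since $0\preceq\tilde Y\preceq bI$, the centered matrix $\tilde Y-\mathbb E\tilde Y$ has norm at most $b$. Its second moment is at most $\mathbb E\,\tilde Y^2\preceq b\,\mathbb E\,\tilde Y\preceq2bI$. By Lemma 1, with probability at least $1-p$,

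$$\Big\|\frac1q\sum_i\tilde Y(V_i)-\mathbb E\,\tilde Y\Big\|\le2\sqrt{\frac{2b\lambda}q}+\frac{4b\lambda}{3q}\le\frac\eta2 .$$

Thus, with probability at least $1-(2q+2)p$, all samples are tame and the sample averages of $Y_1$ and $Y_2$ are within $\eta$ of their expectations. Assume that this happens.

The sample average of $Y_1$ is $Q_W^{1/2}(I-P_{U'})Q_W^{1/2}$. Hence

$$(1-\eta)(I-P_W)\preceq I-P_{U'}\preceq(1+\eta)(I-P_W)\preceq(1+\eta)I.$$

So the eigenvalues of $P_{U'}$ lie in $[-\eta,1)$, and $U'$ is a step. Inverting the first inequality gives $Q_{U'}\preceq Q_W/(1-\eta)$. Together with Lemma 2, this bounds $\tau(U')$. It also shows that for every value $V$ of $U'$,

$$(I-V)Q_{U'}(I-V)^T\preceq\frac{B(V)B(V)^T}{1-\eta}.$$

Taking norms gives $\beta(U')\le b/(1-\eta)\le2b$. Averaging over $V$ instead, the right side becomes $K/(1-\eta)$ times the sample average of $Y_2$. This gives the bound on $\kappa(U')$. $\square$

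Let $U^{(h)}$ be the matrix of a uniformly chosen member of $A[h]$, inverted with probability $\frac12$. Thus $U^{(0)}$ stays put with probability $\frac12$ and otherwise applies a random operator. We call $\tau=\tau(U^{(0)})$ the relaxation time of the domain. We can now state the main theorem.

**Theorem 1** *Let $D$ be a reversible domain with $k$ operators, at most $2^n$ states, and diameter $d$. Then $\tau\le4k|S|d\le R^\lambda$. With probability at least $1-\delta$, the output of* Random-hierarchy *has the following properties at every level $h\le\lambda$ with $R^h\ge\tau$:*

1. *$\|\mathbb E\,U^{(h)}\|\le\frac34$; and*
2. *every state can be taken to every other state of its component by $3n$ level-$h$ macros.*

**Proof:** We check the hypotheses of Lemma 4 at level 0, and then apply the lemma once for each level.

Let $P=\mathbb E\,U^{(0)}$. This is the average of $I$ and a symmetric matrix of norm at most 1, so $P\succeq0$. For $f\in H$,

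$$\langle f,(I-P)f\rangle=\frac1{4k}\sum_{o\in O}\sum_{s\in S}\big(f(s)-f(o(s))\big)^2 .$$

In each component, choose a state $s$ that maximizes $|f|$ and a state $s'$ with $f(s)f(s')\le0$. By the Cauchy–Schwarz inequality, the terms along a shortest path from $s$ to $s'$ add up to at least $f(s)^2/d$. Summing over components gives $\langle f,(I-P)f\rangle\ge\|f\|^2/(4k|S|d)$. Hence $U^{(0)}$ is a step and $\tau\le4k|S|d$. By (2), this is at most $R^\lambda$.

Each value of $U^{(0)}$ has probability at least $1/(2k)$. The first identity in (3) therefore gives $\kappa(U^{(0)})\le\beta(U^{(0)})\le4k$, which is less than both $K$ and $2b$.

Given levels $0,\dots,h-1$, the procedure obtains $U^{(h)}$ from $U^{(h-1)}$ exactly as Lemma 4 obtains $U'$ from $U$. Note that $(1-\eta)^{-h}\le\frac87$ for $h\le\lambda$. If the first $h$ applications of the lemma succeed, then $\beta(U^{(h)})\le2b$ and

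$$\kappa(U^{(h)})\le\tfrac87\big(4k+h(2+\eta K)\big)\le\tfrac87(5k+3\lambda)\le K .$$

So the lemma applies again. By (2), all $\lambda$ applications succeed with probability at least $1-\delta$. In that case, whenever $R^h\ge\tau$,

$$\tau(U^{(h)})\le\frac87\Big(\frac\tau{R^h}+2+\frac2R+\frac2{R^2}+\cdots\Big)<4 .$$

The eigenvalues of $\mathbb E\,U^{(h)}$ then lie in $[-\frac12,\frac34]$, which is the first property.

For the second, let $s$ and $s'$ lie in a component with $N$ states, and let $f_s$ and $f_{s'}$ be the projections of their indicator functions on $H$. The probability that $3n$ random level-$h$ macros take $s$ to $s'$ is

$$\frac1N+\big\langle f_s,(\mathbb E\,U^{(h)})^{3n}f_{s'}\big\rangle\ \ge\ 2^{-n}-\Big(\frac{27}{64}\Big)^n\ >\ 0. \qquad\square$$

## 4. Solving problems with hierarchies

We now apply Theorem 1, first to arbitrary reversible domains and then to serially decomposable ones.

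### 4.1 Application to arbitrary reversible domains

**Theorem 2** *In a reversible domain with $k$ operators and at most $2^n$ states, every solvable problem has a solution whose description size is $O((k+n)(n+\log k)^7)$ and whose length is $O(n(n+\log k)^2\,\tau)$.*

**Proof:** Take $\delta=\frac12$, a hierarchy satisfying Theorem 1, and the least $h$ with $R^h\ge\tau$. Append one definition of $3n$ symbols that takes the problem to a goal state. Since $\tau\ge1$, its length is at most $3nR^h\le3nR\tau$. $\square$

The generators of a group and their inverses act reversibly on the cosets of any subgroup. Letting the goal be an arbitrary coset, we obtain the following.

**Corollary 1** *Let a group, finite or infinite, be generated by $k$ elements. Every coset of a subgroup of index $N\geq 2$ contains an element that can be computed from the generators with $O((k+\log N)\log^7(kN))$ multiplications and inversions.*

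A linear dependence on $k$ is unavoidable. With the $k$ adjacent transpositions of $k+1$ points, every generator is needed to move the first point to the last.

Because the hierarchy is chosen without reference to the domain, one hierarchy can serve a whole meta-domain. If the problem solver tests for the goal after every operator, one macro is enough.

**Theorem 3** *Let $\mathcal M$ be a meta-domain of at most $2^t$ reversible domains, each with $k$ operators and at most $2^n$ states. There is a macro $E$, of description size polynomial in $n$, $k$ and $t$, with the following property. In every domain of $\mathcal M$ and from every state, the execution of $E$ visits the whole component of that state.*

**Proof:** Take $\delta=2^{-t-1}$. By a union bound, some hierarchy satisfies Theorem 1 for every domain of $\mathcal M$. Let $a_1,\dots,a_{2q}$ be its level-$\lambda$ macros. Let $E_0$ be empty, and define

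$$E_{i+1}=a_1E_ia_1^{-1}\;a_2E_ia_2^{-1}\cdots a_{2q}E_ia_{2q}^{-1}.$$

By induction, $E_i$ returns to its starting state and visits every state within $i$ level-$\lambda$ macros of it. So $E=E_{3n}$ has the required property. The new definitions add $O(nq)$ to the size. $\square$

In particular, $\mathcal M$ may consist of all reversible domains whose operators and goal tests are circuits of a given polynomial size.

### 4.2 Application to macro tables

Suppose that states are vectors of $m$ features with at most $v$ values each, so that we may take $n=\lceil m\log v\rceil$. Suppose also that there is a single goal state $\langle g^1,\dots,g^m\rangle$. The domain is *serially decomposable* if the effect of each operator on feature $i$ depends only on features $1,\dots,i$.

In a *macro table*, the entry $M_{j,i}$ takes every solvable state beginning with $g^1,\dots,g^{i-1},j$ to a state beginning with $g^1,\dots,g^i$. The table is *nonredundant* if no strict prefix of an entry does the same.

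Tadepalli and Natarajan (1996, Theorem 4) consider a teacher who uses a nonredundant table with a known feature ordering. They prove that their algorithm Serial-parser, given $\frac1\epsilon(mv\ln2+\ln\frac1{\delta'})$ random solved problems, learns with probability at least $1-\delta'$ to reproduce the teacher's solutions with error at most $\epsilon$. The algorithm executes each training solution once.

**Theorem 4** *Let $D$ be reversible and serially decomposable. Fix a hierarchy satisfying Theorem 1 for $D$, and a level $h$ with $R^h\ge\tau$. Let $D'$ be the domain obtained from $D$ by taking the level-$h$ macros as operators. Then*

1. *$D'$ is serially decomposable for the same ordering, and has the same solvable states;*
2. *$D'$ has a nonredundant macro table with at most $3n$ symbols in each entry, so $D$ has a macro table defined by a hierarchy of size $O((k+\lambda)\lambda^7+mvn)$; and*
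3. *if the teacher uses this table,* Serial-parser *learns in $D'$ from $\frac1\epsilon(mv\ln2+\ln\frac1{\delta'})$ solutions of at most $3mn$ symbols each.*

**Proof:** If the first $i$ features after each operator depend only on the first $i$ features before it, the same holds for every macro. So $D'$ is serially decomposable. By Theorem 1, it has the same components as $D$.

Consider a cell $(j,i)$. If no solvable state begins with $g^1,\dots,g^{i-1},j$, leave the cell empty. Otherwise pick such a state, solve it with $3n$ operators of $D'$, and keep the shortest prefix after which features $1,\dots,i$ have their goal values. By serial decomposability, this prefix works for every state with the same beginning, and no strict prefix of it does. This proves the second claim.

A solution produced by the table uses $m$ entries. The third claim now follows from the theorem of Tadepalli and Natarajan quoted above. $\square$

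Thus the examples, the learned table and the number of macro applications are all polynomial, even when every macro table for $D$ has exponentially long entries. The part of the table that depends on the domain occupies $O(mvn\log q)$ bits.

## 5. Limits of hierarchies

Theorem 2 assumes inverses, and it bounds the length of a solution by the relaxation time, which may far exceed the diameter. We now show that the assumption cannot simply be dropped, and that the relaxation time cannot be replaced by the diameter.

**Theorem 5** *For every $N\geq 2$ there is a domain with $N$ states and two operators, in which every state is solvable, but all solutions of some problem have description size $\Omega(N/\log N)$.*

**Proof:** We use the familiar combination lock. Fix a sequence $w$ of $N-1$ operators. The states are $0,\dots,N-1$, and the last is the goal. In state $i<N-1$, the $(i+1)$-th operator of $w$ leads to $i+1$. Every other move leads to $0$. Every solution of problem $0$ ends with $w$, so the $2^{N-1}$ choices of $w$ require distinct solutions. The claim follows from (1). $\square$

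**Theorem 6** *Let $y,z\ge1$ be integers and let $M=\lceil z\log(2z+6)\rceil+1$. There is a reversible domain with four operators and $N=M(2^{y+1}-1)+1$ states such that*

1. *every problem has a solution of length at most $(M+1)(y+1)$; and*
2. *for some problem, every solution of description size at most $z$ has length greater than $N/11$.*

**Proof:** The idea is that a concise solution cannot record the locations of many hidden passages, and so has to search for them.

The states are the nodes of $M$ complete binary trees of height $y$, together with a goal state. Color the tree edges with three colors so that adjacent edges differ. For each color, one operator exchanges the endpoints of all edges of that color and fixes the other states.

Now choose one secret leaf in each tree. Join the secret leaf of tree $i$ by a *bridge* to the root of tree $i+1$, or to the goal if $i=M$. The fourth operator exchanges the endpoints of all bridges and fixes the other states. Each operator is its own inverse. From any state we may climb to the root and then follow the bridges, which proves the first claim.

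Let $s$ be the first root, and fix a macro of length $L\le M2^y/(2e)$. If it solves $s$, let $t_1<\dots<t_M$ be the times at which it first crosses the bridges. These times determine the secret leaves. Indeed, once the first $i-1$ leaves are known, the execution before time $t_i$ can be simulated without using any later bridge, and it ends at the $i$-th secret leaf. Hence the macro solves $s$ for at most

$$\binom LM\le(eL/M)^M\le2^{-M}\,2^{yM}$$

of the $2^{yM}$ choices of leaves.

By (1), fewer than $2^M$ macros have description size at most $z$. So for some choice of leaves, every such macro that solves $s$ has length greater than $M2^y/(2e)\ge N/(4e)>N/11$. $\square$

For example, take $z=y^9$ with $y$ large, so that $n=y+O(\log y)$. The diameter is then polynomial in $n$, and $z$ exceeds the description size in Theorem 2. By Theorems 1, 2 and 6, the shortest solution of $s$ with description size at most $z$ has length between $N/11$ and $Nn^{O(1)}$. On these domains the length bound of Theorem 2 is therefore optimal up to a factor polynomial in $n$.

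## 6. Discussion and Related Work

Recursive macros have been used to represent exponentially long plans for problems with restricted causal graphs (Giménez & Jonsson, 2008; Jonsson, 2009). Bäckström and Jonsson (2012) gave complexity-theoretic evidence that concise plan representations do not extend to general planning. Theorem 2 places no restriction on how features interact, and the operators may be opaque. It does use the convention that operators are defined on all states, so a macro may contain steps that have no effect.

A macro table is closely related to the stabilizer chains of Sims (1970). For serially decomposable reversible domains, a small domain-specific hierarchy can also be obtained by his method, using Schreier's lemma to express each column through earlier ones. What Theorem 4 adds is that everything below the table entries is independent of the domain, and that the lengths are bounded in terms of the relaxation time. Theorems 1 to 3 apply when no such chain is available.

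The closest earlier results are the reachability lemma of Babai and Szemerédi (1984) and the algorithms for generating random group elements that followed it. The idea of repeatedly using the endpoints of short random walks as new generators is due to Babai (1991), and Random-hierarchy is a variant of his algorithm. Related procedures are studied by Celler et al. (1995) and Dixon (2008). The bounds of Babai and Szemerédi, Babai, and Dixon are polynomial in $\log|\Gamma|$. Our contribution is an analysis that depends only on the number of operators and the logarithm of the number of states. Their bounds remain better when the group is small.

Alternately powering and sparsifying a graph is also an established technique. It underlies the connectivity algorithm of Reingold (2008), derandomized squaring (Rozenman & Vadhan, 2005), and the linear solver of Peng and Spielman (2014). Derandomized squaring does produce macros, but their number is multiplied at each level, and the resulting bound is polynomial in $|S|$. Peng and Spielman keep individual edges, which do not assemble into macros.

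Our normalization by $Q^{1/2}$ follows the effective-resistance sampling of Spielman and Srivastava (2011). Hsieh et al. (2025) sparsify Cayley graphs by keeping whole generators, again with bounds in terms of $\log|\Gamma|$. The example in Section 3.2 shows that no analogous statement with $\log|S|$ holds for arbitrary distributions of permutations. Lemma 2 identifies a property that makes sampling safe and is inherited from level to level.

## 7. Future Work

For a constant number of operators, our hierarchies have size $O(n^8)$, whereas counting gives a lower bound of only $\Omega(n/\log n)$. We have not tried to optimize the exponent or the constants, and the right exponent is open. It would also be useful to have an explicit hierarchy in Theorem 3.

Our proof uses inverses to make $\mathbb E\,U$ symmetric. We do not know whether Theorem 2 holds when the operators are bijections whose inverses are unavailable.

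Finally, the domains of Theorem 6 were not designed to be serially decomposable. It remains to determine how short the entries of a macro table can be made when its description size is required to be polynomial.

## 8. Conclusions

We asked whether the knowledge in a macro table stays polynomial in size once the macros themselves are counted. For reversible domains it does, provided that macros may call macros. A random hierarchy of polynomial size makes any such domain shallow, whether or not it is decomposable, at a cost in solution length that is sometimes unavoidable. Serial decomposability has a separate role: it lets a small table decide which macros to apply. That table is the only part that has to be learned.
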